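# A Short Proof of Value Preservation for State-Action Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

A state abstraction paired with a set of options restricts the policies an agent can express. Abel et al. (2020) bound the resulting loss in value for four classes of options. We derive all four bounds from one elementary inequality, applied once at the state where the loss is largest. The proof uses no induction, no abstract value function, and no theorem on MDP homomorphisms. The same lines recover the sharper bound of Lobel and Parr (2024) for one class and improve the bounds for two others.

## 1 INTRODUCTION

An agent in reinforcement learning can shrink its decision problem by grouping states into blocks and allowing only a few behaviors in each block. The price is that every policy it can still express may be poor. The main theorem of Abel et al. (2020) gives four conditions on the allowed behaviors under which this price is small.

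Their proof has three stages. The first bound comes from an induction on the number of options executed, followed by a limit. The next two are reduced to the first. The fourth is translated into the language of approximate homomorphisms and deduced from a theorem of Ravindran and Barto (2004). This prompts a question:

*Is there one elementary reason why all four conditions preserve value?*

We show that there is. Let $D$ be the largest gap between optimal and achieved value, and suppose values lie in $[0,B]$. Expand both values once, at the place where the gap is attained. The rewards differ by at most some $c$. Transition weight common to the two expansions costs at most $D$ per unit, and the remaining weight, at most some $m$, costs at most $B$ per unit. Hence

$$D\le c+\gamma D+m(B-D).$$

Each of the four conditions supplies a pair $(c,m)$, and solving for $D$ proves the theorem.

### 1.1 Background

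Fix a finite Markov Decision Process (MDP) $(\mathcal S,\mathcal A,R,T,\gamma)$ with $0\le\gamma<1$. Rewards lie in $[0,\mathrm{RMax}]$, so values lie in $[0,\mathrm{VMax}]$, where $\mathrm{VMax}=\mathrm{RMax}/(1-\gamma)$. Remark 2 treats signed rewards.

Policies are stationary and may be randomized, in which case $R(s,\pi(s))$ and $T(\cdot\mid s,\pi(s))$ are averages over actions. From MDP theory we use only the Bellman equation of a policy and the existence of a policy $\pi^*$ with $V^*:=V^{\pi^*}\ge V^\pi$ for all $\pi$ (Puterman, 2014). We write $p\cdot u=\sum_y p(y)u(y)$ and $a^+=\max(a,0)$.

**Definition 1** (State Abstraction): *A state abstraction is a surjection $\phi:\mathcal S\to\mathcal S_\phi$. We identify each $s_\phi\in\mathcal S_\phi$ with its preimage and call it a block.*

**Definition 2** ($\phi$-Relative Option (Abel et al., 2020)): *A $\phi$-relative option $o$ consists of a block and a policy $\pi_o$ on that block. It may start anywhere in the block and stops on first leaving it. Throughout, $\mathcal O_\phi$ is a set of such options with at least one for every block.*

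Let $\mathbb P(s',k\mid s,o)$ be the probability that $o$, started at $s$, stops at $s'$ after exactly $k$ steps. Let $K\in\{1,2,\dots,\infty\}$ be its duration. The reward model and multi-time model of Sutton et al. (1999) are

$$R_{s,o}=\mathbb E\Big[\sum_{0\le t<K}\gamma^tR(s_t,a_t)\Big],\qquad T_{s,o}(s')=\sum_{k\ge1}\gamma^k\,\mathbb P(s',k\mid s,o).\tag{1}$$

The vector $T_{s,o}$ is nonnegative, has total weight at most $\gamma$, and vanishes at $s$.

## 2 RELATED WORK

Bounding a worst-case error by a constant plus $\gamma$ times itself is classical (Denardo, 1967; Williams and Baird, 1993). It is also the usual way to prove the simulation lemma of Kearns and Singh (2002). Our argument is of this kind, and its other ingredients have the following precedents.

**State Abstraction.** The standard analysis of aggregation builds an abstract MDP and compares its values with those of the original (Whitt, 1978; Ravindran and Barto, 2004). Jiang (2018) gives a concise account for approximate bisimulation. We instead compare two states of one block directly. That idea appears in Abel et al. (2016, Lemma 2) and underlies bisimulation metrics (Ferns et al., 2004; Taylor et al., 2008). Givan et al. (1997) attach upper and lower values to aggregated states.

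**Action Abstraction.** Hauskrecht et al. (1998) and Parr (1998) study policies that run until they leave a region. Parr's Theorem 1 turns a local Bellman error $\varepsilon$ into a global loss $\varepsilon/(1-\gamma)$, and is a precursor of the first bound below. Remark 1 is the option Bellman equation of Sutton et al. (1999).

**State-Action Abstraction.** The four classes and Theorem 1 are due to Abel et al. (2020). The closest later work is that of Lobel and Parr (2024), who sharpen the simulation lemma and the second of the four bounds. We take from them the idea of separating the weight that two transition vectors share from the rest. Their proof pads the option models with an absorbing state, bounds the overlap of the $t$-step distributions by induction, and sums a series. We make the separation once, at the worst state, and need none of those steps.

**Hierarchical Abstraction.** Cipollone et al. (2025) use a variant of $\phi$-relative options to realize the policies of a given abstract decision process. Their guarantees rest on different hypotheses from the four considered here.

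## 3 ANALYSIS: ONE COMPARISON AT THE WORST STATE

Choosing one option for each block defines a policy $\mu$ on $\mathcal S$, which acts at $s$ as the option chosen for $\phi(s)$ does. We call such a policy *representable*.

**Definition 3** (Value Loss): *$L(\phi,\mathcal O_\phi)=\min_\mu\|V^*-V^\mu\|_\infty$, where $\mu$ ranges over representable policies.*

For $s\in s_\phi$ and an option $o$ on $s_\phi$, let $Q^*_{s_\phi}(s,o)$ be the expected return from running $o$ and then acting optimally. Let $o^*_{s_\phi}$ be the option on $s_\phi$ that follows $\pi^*$, so that $Q^*_{s_\phi}(s,o^*_{s_\phi})=V^*(s)$. This option need not belong to $\mathcal O_\phi$.

The analysis rests on the next two statements. Appendix A contains every proof.

**Remark 1.** *Let $o$ be an option on $s_\phi$, let $s\in s_\phi$, and let $\pi$ agree with $\pi_o$ on $s_\phi$. Then*

$$V^\pi(s)=R_{s,o}+T_{s,o}\cdot V^\pi,\qquad Q^*_{s_\phi}(s,o)=R_{s,o}+T_{s,o}\cdot V^*.\tag{2}$$

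**Lemma 1.** *Let $u,v$ be functions on a finite set $X$ with $0\le v\le u\le B$, and let $c,m\ge0$. Suppose that for each $x\in X$ there are nonnegative vectors $p,q$ on $X$ with*

$$u(x)-v(x)\le c+p\cdot u-q\cdot v,\qquad \sum_y p(y)\le\gamma,\qquad \sum_y\big(p(y)-q(y)\big)^+\le m.\tag{3}$$

*Then*

$$\max_X\,(u-v)\;\le\;\frac{c+mB}{1-\gamma+m}\;\le\;\frac{c+mB}{1-\gamma}.\tag{4}$$

### 3.1 Main Results

The first three classes ask each block to have an option resembling $o^*_{s_\phi}$ in value, in model, or in exit distribution. The fourth asks the one-step dynamics in each block to be close to an averaged model.

**Theorem 1.** *(Main Result; Abel et al., 2020) For every $\phi$, option sets in the four classes defined below obey*

$$L(\phi,\mathcal O_{\phi,Q^*_\varepsilon})\le\frac{\varepsilon_Q}{1-\gamma},\tag{5}$$

$$L(\phi,\mathcal O_{\phi,M_\varepsilon})\le\frac{\varepsilon_R+|\mathcal S|\,\varepsilon_T\,\mathrm{RMax}}{(1-\gamma)^2},\tag{6}$$

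$$L(\phi,\mathcal O_{\phi,\tau})\le\frac{\tau\gamma|\mathcal S|}{(1-\gamma)^2},\tag{7}$$

$$L(\phi,\mathcal O_{\phi,H})\le\frac{2}{1-\gamma}\Big(\varepsilon_r+\frac{\gamma\,\mathrm{RMax}}{1-\gamma}\,\frac{\varepsilon_p}{2}\Big).\tag{8}$$

*In (7) the MDP is assumed to be goal-based.*

The precise conditions are as follows.

**Similar $Q^*$-Functions ($\mathcal O_{\phi,Q^*_\varepsilon}$):** Every block $s_\phi$ has an option $o\in\mathcal O_\phi$ such that, for all $s\in s_\phi$,

$$|Q^*_{s_\phi}(s,o^*_{s_\phi})-Q^*_{s_\phi}(s,o)|\le\varepsilon_Q.$$

**Similar Models ($\mathcal O_{\phi,M_\varepsilon}$):** Every block $s_\phi$ has an option $o\in\mathcal O_\phi$ such that, for all $s\in s_\phi$ and $s'\in\mathcal S$,

$$|R_{s,o^*_{s_\phi}}-R_{s,o}|\le\varepsilon_R,\qquad |T_{s,o^*_{s_\phi}}(s')-T_{s,o}(s')|\le\varepsilon_T.$$

**Similar $k$-Step Distributions ($\mathcal O_{\phi,\tau}$):** Every block $s_\phi$ has an option $o\in\mathcal O_\phi$ such that, for all $s\in s_\phi$, $s'\in\mathcal S$ and $k$,

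$$|\mathbb P(s',k\mid s,o^*_{s_\phi})-\mathbb P(s',k\mid s,o)|\le\tau.$$

An MDP is *goal-based* if the reward is $1$ at goal states and $0$ elsewhere, the episode ends once a goal's reward is collected, and every goal is a block by itself. Our proof applies whether or not the end of the episode is represented by an absorbing state in $\mathcal S$.

**Approximate MDP Homomorphisms ($\mathcal O_{\phi,H}$):** For a block $y$, write $T(y\mid s,a)=\sum_{s'\in y}T(s'\mid s,a)$. Given weights $w$ that form a probability distribution on each block, set

$$R_\phi(s_\phi,o)=\sum_{s\in s_\phi}w(s)R(s,\pi_o(s)),\qquad T_\phi(y\mid s_\phi,o)=\sum_{s\in s_\phi}w(s)T(y\mid s,\pi_o(s)).$$

For every block $s_\phi$, every $o\in\mathcal O_\phi$ on it, and all $s\in s_\phi$ and $a\in\mathcal A$, the class requires

$$|R(s,a)-R_\phi(s_\phi,o)|\le\varepsilon_r,\qquad \sum_{y\in\mathcal S_\phi}|T(y\mid s,a)-T_\phi(y\mid s_\phi,o)|\le\varepsilon_p.\tag{9}$$

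This is the original condition, that $K_r\le\varepsilon_r$ and $K_p\le\varepsilon_p$ for every abstract policy, with the maxima written out.

To prove Theorem 1 we check (3) with the parameters in Table 1, where $n=|\mathcal S|-1$.

| Class | $X$ | $c$ | $m$ | $B$ |
|---|---|---|---|---|
| $\mathcal O_{\phi,Q^*_\varepsilon}$ | $\mathcal S$ | $\varepsilon_Q$ | $0$ | $\mathrm{VMax}$ |
| $\mathcal O_{\phi,M_\varepsilon}$ | $\mathcal S$ | $\varepsilon_R$ | $n\varepsilon_T$ | $\mathrm{VMax}$ |
| $\mathcal O_{\phi,\tau}$ | $\mathcal S$ | $0$ | $n\tau\gamma/(1-\gamma)$ | $1$ |
| $\mathcal O_{\phi,H}$ | $\mathcal S_\phi$ | $2\varepsilon_r$ | $\gamma\varepsilon_p$ | $\mathrm{VMax}$ |

*Table 1: The four applications of Lemma 1.*

Theorem 1 uses only the weaker bound in (4). The stronger one gives the following with no further work.

**Theorem 2.** *Under the hypotheses of Theorem 1, each class satisfies*

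$$L(\phi,\mathcal O_\phi)\le\frac{c+mB}{1-\gamma+m},\tag{10}$$

*with $c,m,B$ as in Table 1.*

For similar models, the right side of (10) equals $\mathrm{VMax}-(\mathrm{RMax}-\varepsilon_R)/(1-\gamma+n\varepsilon_T)$, which is the bound of Lobel and Parr (2024). For the last two classes, (10) improves (7) and (8).

### 3.2 Example

The homomorphism case of (10) can hold with equality. Take $\mathrm{RMax}=1$, $\varepsilon_r\le\frac12$ and $\varepsilon_p\le1$. The blocks are $\{s_0,s_1\}$ and $\{z\}$, where $z$ is absorbing with reward $0$. From $s_0$ and $s_1$ the agent either moves to $z$ or stays where it is:

| State and action | Reward | Probability of moving to $z$ |
|---|---|---|
| $s_0$, either action | $1-\varepsilon_r$ | $\varepsilon_p/2$ |
| $s_1$, action $a$ | $1$ | $0$ |
| $s_1$, action $b$ | $1-2\varepsilon_r$ | $\varepsilon_p$ |

Give each block one option, which always plays $b$, and put $w(s_0)=1$. Then (9) holds. The loss occurs at $s_1$ and equals

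$$\frac1{1-\gamma}-\frac{1-2\varepsilon_r}{1-\gamma+\gamma\varepsilon_p}=\frac{2\varepsilon_r+\gamma\varepsilon_p\mathrm{VMax}}{1-\gamma+\gamma\varepsilon_p}.$$

The example also explains our convention on rewards. The original statement calls $\mathrm{RMax}$ an upper bound. Its proof uses $|V^*|\le\mathrm{VMax}$ for (6), and uses $\mathrm{RMax}$ to bound a range of rewards for (8). Rewards in $[0,\mathrm{RMax}]$ provide both properties, and signed rewards behave as follows.

**Remark 2.** *Bound (5) holds for arbitrary real rewards, and (6) holds whenever $|R|\le\mathrm{RMax}$. Bound (8) holds whenever $\max R-\min R\le\mathrm{RMax}$, but can fail if one assumes only $|R|\le\mathrm{RMax}$.*

## 4 DISCUSSION

The four bounds are instances of one comparison. Lemma 1 replaces the auxiliary value functions, induction and limit of the original proof (its Equations 25–58). It also replaces the two reductions (Equations 59–70) and the appeal to homomorphism theory (Equations 71–79). We do not reprove the general theorem of Ravindran and Barto (2004), since Theorem 1 turns out not to need it.

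The proof also shows what the fourth condition means. It never uses that $\mu$ is representable, so under (9) *every* policy is within the stated bound of optimal. Conversely, it invokes (9) only for one option per block, and only for actions taken by $\pi^*$ or $\mu$. Requiring (9) in just those cases gives the same bound for a larger class, in which the options can exclude poor actions.

## A Proofs

**Proof of Remark 1.** Split the return at the exit time $K$. The rewards before $K$ contribute $R_{s,o}$. By the Markov property, an exit at $s'$ at time $k$ contributes a further $\gamma^k$ times the value at $s'$ of the policy followed afterwards. Summing over $s'$ and $k$ gives both identities. (Abel et al. specify $Q^*_{s_\phi}$ by the first-step equation for this return, which has a unique solution because $\gamma<1$.) □

**Proof of Lemma 1.** Let $D=\max(u-v)\in[0,B]$, and take $p,q$ for a point attaining it. In each coordinate,

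$$pu-qv\le pD+(p-q)^+(B-D).$$

Indeed, if $p\le q$, the left side is at most $p(u-v)\le pD$. If $p>q$, it equals $q(u-v)+(p-q)u\le qD+(p-q)B$, which is the right side. Summing over coordinates and using (3) gives $D\le c+\gamma D+m(B-D)$, which rearranges to (4). □

**Proof of Theorems 1 and 2.** For the first three classes, choose in each block the option that the definition provides, and let $\mu$ be the resulting policy. Put $X=\mathcal S$, $u=V^*$ and $v=V^\mu$, so that $L\le\max(u-v)$. Fix $s$, let $o$ be the option chosen for its block, and write $o^*=o^*_{\phi(s)}$.

*(Similar $Q^*$-functions.)* By the hypothesis and (2),

$$u(s)\le\varepsilon_Q+R_{s,o}+T_{s,o}\cdot u,\qquad v(s)=R_{s,o}+T_{s,o}\cdot v.$$

Subtracting gives (3) with $p=q=T_{s,o}$, $c=\varepsilon_Q$ and $m=0$.

*(Similar models.)* Put $p=T_{s,o^*}$ and $q=T_{s,o}$. By (2),

$$u(s)-v(s)=(R_{s,o^*}-R_{s,o})+p\cdot u-q\cdot v.$$

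Both vectors vanish at $s$, and they differ by at most $\varepsilon_T$ in the other $n$ coordinates. So (3) holds with $c=\varepsilon_R$ and $m=n\varepsilon_T$.

*(Similar $k$-step distributions.)* At most one unit of reward is ever collected, so we may take $B=1$. Every option has $R_{s,o}=1$ if $s$ is a goal, and $R_{s,o}=0$ otherwise, since the block of a non-goal contains no goal. By (1), the previous case therefore applies with $\varepsilon_R=0$ and $\varepsilon_T=\sum_{k\ge1}\gamma^k\tau=\tau\gamma/(1-\gamma)$.

*(Approximate homomorphisms.)* Let $\mu$ be any representable policy. Put $X=\mathcal S_\phi$ and

$$u(x)=\max_{t\in x}V^*(t),\qquad v(x)=\min_{s\in x}V^\mu(s).$$

Then $0\le v\le u\le\mathrm{VMax}$ and $L\le\max(u-v)$. Fix a block $x$, and let $t,s\in x$ attain this maximum and minimum. Set $p(y)=\gamma T(y\mid t,\pi^*(t))$ and $q(y)=\gamma T(y\mid s,\mu(s))$. The one-step Bellman equations give

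$$u(x)\le R(t,\pi^*(t))+p\cdot u,\qquad v(x)\ge R(s,\mu(s))+q\cdot v.$$

Take any $o\in\mathcal O_\phi$ on $x$. By convexity, (9) also holds for randomized actions. Hence both rewards are within $\varepsilon_r$ of $R_\phi(x,o)$, and both $p$ and $q$ are within $\gamma\varepsilon_p$ of $\gamma T_\phi(\cdot\mid x,o)$ in $\ell_1$. Since $p$ and $q$ each have total weight $\gamma$,

$$\sum_y\big(p(y)-q(y)\big)^+=\tfrac12\|p-q\|_1\le\gamma\varepsilon_p.$$

So (3) holds with $c=2\varepsilon_r$ and $m=\gamma\varepsilon_p$.

Lemma 1 now gives (10) in all four cases. The weaker bound $(c+mB)/(1-\gamma)$ takes the values

$$\frac{\varepsilon_Q}{1-\gamma},\qquad \frac{(1-\gamma)\varepsilon_R+n\varepsilon_T\mathrm{RMax}}{(1-\gamma)^2},\qquad \frac{n\tau\gamma}{(1-\gamma)^2},\qquad \frac{2\varepsilon_r}{1-\gamma}+\frac{\gamma\varepsilon_p\mathrm{RMax}}{(1-\gamma)^2},$$

which are at most the right sides of (5)–(8), respectively. □

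### A.1 Signed Rewards

**Proof of Remark 2.** When $p=q$, the proof of Lemma 1 uses only $v\le u$. Thus (5) needs no assumption on rewards.

If $|R|\le\mathrm{RMax}$, then $|V^*|\le\mathrm{VMax}$. By (2), similar models then have similar $Q^*$-functions with $\varepsilon_Q=\varepsilon_R+|\mathcal S|\varepsilon_T\mathrm{VMax}$, as Abel et al. observe. So (5) implies (6).

Adding a constant to every reward changes neither $L$ nor (9). Hence (8) holds whenever the rewards lie in an interval of length $\mathrm{RMax}$.

Finally, take the example of Section 3.2 with $\varepsilon_r=0$, and change the reward at $z$ to $-1$. Then $|R|\le1$ and (9) still holds, but the loss doubles to

$$\frac{2\gamma\varepsilon_p}{(1-\gamma)(1-\gamma+\gamma\varepsilon_p)}.$$

Whenever $0<\gamma\varepsilon_p<1-\gamma$, this exceeds $\gamma\varepsilon_p/(1-\gamma)^2$, the right side of (8) with $\mathrm{RMax}=1$. □
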